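# The Hardest Target Can Be the Easiest: Exact Membership Leakage Beyond Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed-target Membership Inference (MI) game against the noisy empirical mean, leakage is governed by the Mahalanobis distance when the coordinates of a record are independent or jointly Gaussian. We determine the leakage for arbitrarily dependent coordinates, under moment assumptions alone. The optimal trade-off function is still Gaussian. However, the data covariance must be replaced by a smaller *effective covariance*, which is explicit in the first four moments. An asymptotically optimal attack is a quadratic polynomial of the release. For least-squares gradients, the correction can multiply the leakage score by an arbitrarily large factor, and can turn the direction that the Mahalanobis score ranks hardest into the easiest. For binary records with bounded moments in every direction, the formula holds up to dimension $d=o(n\log n)$. This is sharp: at $d\asymp n\log n$, no fixed number of moments determines the leakage.

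## 1 INTRODUCTION

An MI attack decides whether a given record contributed to a released statistic. Its theory began with the empirical mean of records with independent coordinates (Homer et al., 2008; Sankararaman et al., 2009; Dwork et al., 2015). In that model, Azize and Basu (2025) express the leakage of each fixed target through its Mahalanobis distance to the population, when the dimension $d$ is proportional to the sample size $n$. They derive a linear *covariance attack* and a rule for choosing canaries, and apply both to gradients. They expect that, under further technical assumptions, dependent coordinates only replace the diagonal covariance by a full one (their Appendix E.2).

The covariance appears because the other records hide the target: their fluctuation acts as additional noise. But this noise leaves traces. A batch of least-squares gradients with unusually large residuals has a large component along the mean gradient, and it also has a large norm. The average squared residual fluctuates by $n^{-1/2}$, and $d$ coordinates measure it to accuracy $d^{-1/2}$. These scales meet when $d\asymp n$. This leads to two questions.

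> *How much of the cover provided by the other records can an attacker estimate from the release and subtract?*
>
> *Which targets lose their cover?*

**Our contributions** answer both.

1. *The exact leakage under dependence.* We give the limiting optimal advantage and trade-off function for every target (Theorem 3.1). For $d=O(n)$, bounded $(4+\delta)$-th moments of one-dimensional projections suffice. The data need no density, independence or isoperimetry.

2. *An optimal quadratic attack.* The log-Likelihood Ratio (LR) is asymptotically an explicit polynomial of degree two. We characterise when degree one suffices, and show that a random target does not see the correction (Proposition 3.2).

3. *A sharp dimension threshold.* At $d\asymp n\log n$, a distribution can share any fixed number of moments with independent bits and still expose every target (Theorem 4.1).

4. *A reversal in canary selection.* For generalised linear models with Gaussian features, the correction has rank one and a closed form. It can reverse the Mahalanobis ranking (Theorem 5.1).

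**Table 1:** The leakage score is $\frac1n(z^\star-\mu)^T(\Sigma_{\rm eff}+\gamma^2I)^{-1}(z^\star-\mu)$.

| SETTING | $\Sigma_{\rm eff}$ | OPTIMAL ATTACK |
|---|---|---|
| Independent coordinates (Azize and Basu, 2025) | $\Sigma$ | linear |
| Arbitrary dependence | $\gamma^2\Gamma$, Equation (1) | quadratic |
| Gradients of generalised linear models | $\Sigma$ minus rank one, Equation (4) | linear plus squared norm |

## 2 MEMBERSHIP INFERENCE GAMES

### 2.1 Fixed-target MI Game

We use the game of Ye et al. (2022) and Azize and Basu (2025). Let $\mathcal D$ be a distribution on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. For $\gamma>0$, the mechanism releases
$$\tilde\mu_n=\frac1n\sum_{i=1}^nZ_i+\frac{\gamma}{\sqrt n}G,\qquad G\sim\mathcal N(0,I_d).$$
Other invertible noise covariances reduce to this one by a change of variables. Under $H_0$, the records are i.i.d. from $\mathcal D$. Under $H_1$, one of them is replaced by a fixed target $z^\star$. The adversary knows $\mathcal D$ and $z^\star$.

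### 2.2 Optimal Adversaries & Leakage

Let $p^{\rm out}$ and $p^{\rm in}$ be the densities of the release under $H_0$ and $H_1$, and let $\ell_n=\log(p^{\rm in}/p^{\rm out})$ be the LR score. The *leakage* $\xi_n(z^\star)$ is the largest advantage of any attack, which equals $\mathrm{TV}(p^{\rm out},p^{\rm in})$. The *trade-off function* $\mathrm{Pow}_n(\alpha,z^\star)$ is the largest power of a test with Type-I error at most $\alpha$. By the Neyman–Pearson lemma, both are attained by thresholding $\ell_n$.

## 3 TARGET-DEPENDENT LEAKAGE UNDER DEPENDENCE

**Notations and the asymptotic regime.** We let $n\to\infty$, and $d,\gamma,\mathcal D,z^\star$ may all depend on $n$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Hilbert–Schmidt and $L^2$ norms, and $\Phi$ for the standard normal CDF. For $Z\sim\mathcal D$, set
$$X=\frac{Z-\mu}{\gamma},\quad C=\mathbb E XX^T,\quad V=I+C,\quad z=\frac{z^\star-\mu}{\gamma\sqrt n},\quad Y=\frac{\sqrt n(\tilde\mu_n-\mu)}{\gamma}.$$
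Under $H_0$, $Y=n^{-1/2}\sum_iX_i+G$. Under $H_1$, $X_1/\sqrt n$ is replaced by $z$. The Mahalanobis score is $m^{\rm Mah}=z^TV^{-1}z$.

**Assumptions on the data-generating distribution.** There are constants $\delta\in(0,1]$ and $M$, and radii $R=R_n\ge1$ with $R^2=o(\log n)$, such that
$$\sup_{|v|=1}\mathbb E|\langle v,X\rangle|^{2+\delta}\le M,\tag{A1}$$
$$\eta_n:=\sup_{|v|=1}\mathbb E\Big[(1+\langle v,X\rangle^2)\frac{|X|^2}{n}\mathbf 1\{|X|^2>R^2n\}\Big]\to0.\tag{A2}$$
These cover two main cases.

- *Proportional case:* $d=O(n)$ and $\sup_{|v|=1}\mathbb E|\langle v,X\rangle|^{4+\delta}=O(1)$. Then $\mathbb E(|X|/\sqrt n)^{4+\delta}=O(1)$, so Hölder's inequality gives $\eta_n=O(R^{-\delta})$. Take $R=(\log n)^{1/4}$.
- *Bounded case:* (A1) holds, and $|X|^2$ is bounded by a deterministic $o(n\log n)$. The dimension is arbitrary. The norm bound holds for binary records with fixed $\gamma$ and $d=o(n\log n)$, and for clipped gradients with a constant noise multiplier.

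**The effective covariance.** Let $\mathcal H$ be the space of mean-zero, square-integrable functions of $X$. For $f\in\mathcal H$, define
$$Lf=\mathbb E[f(X)X],\qquad Qf=\frac{\mathbb E[f(X)XX^T]}{\sqrt n},\qquad Kf=\tfrac12Q^*\big(V^{-1}(Qf)V^{-1}\big).$$
The operator $K$ is positive semidefinite. If $X'$ is an independent copy of $X$, then
$$\langle f,Kf\rangle=\frac1{2n}\mathbb E\big[f(X)f(X')(X^TV^{-1}X')^2\big].$$
Thus $K$ measures how visible a fluctuation of the sample average of $f$ is in $YY^T$. The *effective covariance*, in units of the noise, and the *leakage score* are
$$\boxed{\ \Gamma=L(I+K)^{-1}L^*,\qquad m=z^T(I+\Gamma)^{-1}z.\ }\tag{1}$$
They depend only on the first four moments of $\mathcal D$. Since $LL^*=C$, we have $0\preceq\Gamma\preceq C$ and $m^{\rm Mah}\le m\le|z|^2$. The upper end is the score when only the added noise hides the target.

**The quadratic attack.** Set
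$$u=(I+\Gamma)^{-1}z,\qquad a=(I+K)^{-1}L^*u,\qquad A=-\tfrac12V^{-1}(Qa)V^{-1}.$$
The attack thresholds
$$s(Y)=\langle u,Y\rangle+Y^TAY-\operatorname{tr}(AV).\tag{2}$$

**Main result.**

**Theorem 3.1 (Target-dependent leakage under dependence).** *Assume (A1) and (A2), and fix $\alpha\in(0,1)$. Uniformly over all targets $z^\star\in\mathbb R^d$,*
$$\xi_n(z^\star)=2\Phi\big(\sqrt m/2\big)-1+o(1),\qquad \mathrm{Pow}_n(\alpha,z^\star)=\Phi\big(\Phi^{-1}(\alpha)+\sqrt m\big)+o(1).\tag{3}$$
*Moreover, if $|z|=O(1)$, then $\ell_n=s(Y)-m/2+o_P(1)$ under both hypotheses.*

*Proof Sketch.* We show that $s(Y)$ approximates $\mathbb E[\langle z,G\rangle\mid Y]$, which is minus the derivative of the log-density of $Y$ in direction $z$. To do so, we split $s(Y)$ into terms involving at most two records and absorb those records into the Gaussian noise. Only Hermite polynomials of degrees one and two survive. With the coefficients above, the degree-two part cancels and the degree-one part is $\langle z,G\rangle$. Integrating along $z$ gives the LR. The full proof is in Appendices B.1–B.4.

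The target has a negligible effect on the quadratic part of (2). That part is a control variate, which estimates some of the other records' fluctuation and removes it. The next result says when this matters.

**Proposition 3.2 (When the Mahalanobis score is exact).** *In the proportional case, let*
$$\Delta=\frac1{2n}\Big\|V^{-1/2}\,\mathbb E\big[\langle V^{-1}z,X\rangle XX^T\big]\,V^{-1/2}\Big\|_F^2 .$$

*(a) We have $\|K\|=O(1)$ and $\Delta/(1+\|K\|)\le m-m^{\rm Mah}\le\Delta$.*

*(b) We have $\|C-\Gamma\|_F=O(1)$ and $\mathbb E_{z^\star\sim\mathcal D}[m-m^{\rm Mah}]=O(n^{-1/2})$.*

By Lyapunov's central limit theorem, the covariance attack $\langle V^{-1}z,Y\rangle$ achieves (3) with $m^{\rm Mah}$ in place of $m$. For $|z|\asymp1$, it is therefore asymptotically optimal *if and only if* $\Delta\to0$.

By (b), only $O(\epsilon^{-2})$ eigenvalues of $C-\Gamma$ exceed $\epsilon$. A random target misses these directions, but an auditor can aim at them. The correction is thus specific to the fixed-target game.

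**Connection to Azize and Basu (2025).** For independent coordinates, the expectation in $\Delta$ is diagonal with entries $(V^{-1}z)_j\,\mathbb E\langle e_j,X\rangle^3$. Hence $\Delta=O(|z|^2/n)$, and we recover their formula for the noisy mean. For distributions symmetric about $\mu$, we have $\Delta=0$ whatever the dependence.

**Connection to other attacks on dependent data.** Haghifam et al. (2025) and Michel et al. (2026) study Gaussian records with general covariance. The exact LR of Michel et al. has a quadratic term, but it reflects the variance of the replaced record and vanishes when $d=O(n)$. For gradients, they and Leemann et al. (2023) model the batch mean as Gaussian. Section 5 shows that this model can underestimate leakage at leading order. Oakley et al. (2026) compute the membership posterior for Bayesian-network populations, and find experimentally that it beats attacks based on marginals. To our knowledge, no leakage formula for general dependence was available.

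**Connection to limit theorems.** Fisher-information central limit theorems show that the score function approaches the linear Gaussian one, typically under a Poincaré inequality (Johnson and Barron, 2004; Maitre, 2026). Theorem 3.1 includes cases where it stays nonlinear. We borrow Hermite expansions of smoothed scores from Bonis (2020), the decomposition of Hoeffding (1948), and a characteristic-function argument from Tikhomirov (1980). Improving a linear statistic through skewness and kurtosis is classical for estimating functions (Crowder, 1987). Here the quadratic statistic is optimal among *all* tests.

## 4 IMPACT OF NOISE, SUB-SAMPLING & DIMENSION

**I. Removing the noise.** Suppose that $\mathcal D=\mathcal D'*\mathcal N(0,\gamma^2I)$ and the *exact* mean is released. This is the noisy game for $\mathcal D'$, except that the noise variance under $H_1$ is multiplied by $1-1/n$. The difference is $O(\sqrt d/n)$ in total variation. If $\mathcal D'$ satisfies our assumptions and $d=o(n^2)$, then (3) holds with the score computed from $\mathcal D'$. Some smoothing is necessary, since the exact mean of integer records always reveals a non-integer target.

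**II. Sub-sampling.** Suppose that the mechanism is run on $\rho n$ records chosen without replacement. The target is selected with probability $\rho$. The standard mixture argument (Balle et al., 2018) gives the trade-off function $(1-\rho)\alpha+\rho\,\mathrm{Pow}_{\rho n}(\alpha,z^\star)$, which Theorem 3.1 evaluates. This differs from the Gaussian trade-off in Theorem 4.2 of Azize and Basu (2025). Their proof factorises the mixture over coordinates, which corresponds to a fresh sub-sample for each coordinate.

**III. Increasing the dimension.** The condition $R^2=o(\log n)$ cannot be relaxed to $O(\log n)$, and higher moments do not repair the formula.

**Theorem 4.1 (Moments stop determining leakage at $n\log n$).** *Fix $\gamma>0$ and an integer $k\ge4$. There is a constant $c_0$ with the following property. If $d\ge c_0n\log d$, some distribution on $\{\pm1\}^d$ has the same moments up to order $k$ as the uniform distribution and satisfies*
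$$\inf_{z^\star\in\mathbb R^d}\xi_n(z^\star)\to1.$$
*For the uniform distribution itself, $\xi_n(0)\to0$ whenever $d=o(n^2)$.*

Both distributions satisfy (A1), and both have $m=0$ at $z^\star=0$. The attack recovers the other records by sparse decoding and counts them.

## 5 BEYOND THE MAHALANOBIS SCORE: CANARY SELECTION ON GRADIENT DESCENT

**The threat model.** The adversary observes one noisy batch gradient of a generalised linear model with features $w\sim\mathcal N(0,I_d)$. Each per-example gradient is $Z=rw$, where $r$ is the derivative of the loss in the prediction.

Write $w=(w_\parallel,w_\perp)$, where $w_\parallel$ has fixed dimension. Assume that $(r,w_\parallel)$ has a fixed law, is independent of $w_\perp$, and satisfies $\mathbb E|r|^5<\infty$. This covers least-squares and logistic regression, with $w_\parallel$ the projection on the span of the current and true parameters.

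**Theorem 5.1 (Effective covariance of gradients).** *Fix $\gamma>0$ and let $d/n\to\tau\in(0,\infty)$. Put $\sigma^2=\mathbb Er^2$ and $c=\operatorname{Cov}(Z,r^2)$. Then Theorem 3.1 applies and, in operator norm,*
$$\gamma^2\Gamma=\Sigma-\frac{cc^T}{\operatorname{Var}(r^2)+2(\gamma^2+\sigma^2)^2/\tau}+o(1).\tag{4}$$
*For $|z|=O(1)$, the matrix $A$ is within $o(1)$ of a multiple of $I$ in Hilbert–Schmidt norm.*

**The hardest target becomes the easiest.** Consider least squares with noiseless labels and parameter error $e_1$. Then $r=w_1$, $\mu=e_1$, $\Sigma=\operatorname{diag}(2,1,\dots,1)$, $c=2e_1$ and $\operatorname{Var}(r^2)=2$. Hence
$$\gamma^2\Gamma=\operatorname{diag}\Big(\frac2{1+\lambda},1,\dots,1\Big)+o(1),\qquad\lambda=\frac{\tau}{(1+\gamma^2)^2}.$$
Compare the canaries $z^\star=\mu+t\sqrt n\,v$, for fixed $t>0$ and unit vectors $v$. Each is the gradient of a suitable feature-label pair. The Mahalanobis score ranks $\pm e_1$ as the hardest directions. *Once $\tau>(1+\gamma^2)^2$, they are the easiest.* Rules that make the canary orthogonal to the other gradients (Maddock et al., 2022; Nasr et al., 2023) also avoid them.

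For $v=e_1$, the attack (2) is asymptotically a positive multiple of
$$Y_1-\frac{\gamma}{\tau+(1+\gamma^2)^2}\cdot\frac{|Y|^2-\operatorname{tr}V}{\sqrt n}.$$

**Table 2:** Values of the limiting formulas for $\tau=t^2=5$, $\gamma=1/2$ and $\alpha=0.01$.

| DIRECTION | $m^{\rm Mah}$ | $m$ | COVARIANCE ATTACK POWER | OPTIMAL POWER |
|---|---|---|---|---|
| $v=e_1$ | 2.22 | 6.89 | 0.20 | 0.62 |
| $v\perp e_1$ | 4.00 | 4.00 | 0.37 | 0.37 |

**The exact mean.** For $v=e_1$, the limit of $m/m^{\rm Mah}$ tends to $1+\tau$ as $\gamma\downarrow0$. An adversary who sees the exact mean can add the noise. So the exact mean has limiting power at least that of the score $(1+\tau)t^2/2$, while its Mahalanobis score is $t^2/2$. Any extension of the Mahalanobis formula to dependent data must therefore exclude these gradients.

## 6 CONCLUSION & FUTURE WORK

With dependent coordinates, part of the cover provided by the other records can be read off the release. Under (A1) and (A2), four moments determine how much, and a quadratic attack is optimal.

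Our results are asymptotic and assume that the adversary knows those moments. The number of reference points needed to learn the attack remains open. So does the leakage under very rare subpopulations or diverging covariance spikes, which (A1) excludes.

## A OUTLINE OF THE APPENDIX

Appendix B.1 collects identities and tools. Appendix B.2 derives the LR from three technical lemmas, which are proved in Appendix B.3. Appendices B.4–B.7 prove the results of the main text.

## B MISSING PROOFS

### B.1 Background

In B.1–B.3 we assume $|z|=O(1)$, and $Y$ follows $H_0$ unless stated otherwise. Put $\kappa=M^{2/(2+\delta)}$, so that $\|L\|^2=\|C\|\le\kappa$. Fixed powers of $R$ and of $e^{R^2}$ are $n^{o(1)}$.

For a vector $v$ and a symmetric matrix $B$,
$$L^*v=\langle v,X\rangle,\qquad Q^*B=\frac{X^TBX-\operatorname{tr}(BC)}{\sqrt n}.$$
Since $(X^TBX)^2\le|BX|^2|X|^2$, every event $E$ satisfies
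$$\tfrac1n\mathbb E[(X^TBX)^2\mathbf 1_E]\le\|B\|_F^2\sup_{|v|=1}\tfrac1n\mathbb E[\langle v,X\rangle^2|X|^2\mathbf 1_E].\tag{5}$$
On the whole space, the supremum is at most $\kappa R^2+\eta_n$. In particular, $Q$ is bounded.

The definitions give $Q^*A=-Ka$, and hence
$$a=L^*u+Q^*A,\qquad u+La=z,\qquad\tfrac12Qa+VAV=0.\tag{6}$$
It follows that $m=\langle u,z\rangle=|u|^2+\|a\|_2^2+2\operatorname{tr}(AVAV)$. Since $V\succeq I$, the norms $|u|$, $\|a\|_2$ and $\|A\|_F$ are all $O(1)$.

For any square matrix $B$, write $q(B)=G^TBG-\operatorname{tr}B$, so that $\mathbb Eq(B)^2\le2\|B\|_F^2$. We use three standard facts.

**(T1) Gaussian shifts.** Let $\varepsilon_x(G)=\exp\big(\langle x,G\rangle/\sqrt n-|x|^2/(2n)\big)$ and $k(x,y)=\langle x,y\rangle/n$. For bounded $g$,
$$\mathbb Eg(G+x/\sqrt n)=\mathbb E[g(G)\varepsilon_x(G)].$$
The orthogonal Hermite expansion of $\varepsilon_x$ begins with $1+\langle x,G\rangle/\sqrt n+q(xx^T)/(2n)$. The degree-$j$ parts of $\varepsilon_x$ and $\varepsilon_y$ have inner product $k(x,y)^j/j!$.

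**(T2) Schur test.** A symmetric kernel $N$ defines an operator on $L^2(\mathrm{Law}(X))$ of norm at most $\sup_x\mathbb E|N(x,X)|$.

**(T3) Bilinear forms.** For independent centred vectors $U,U'$,
$$\mathbb E(U^TBU')^2\le\|\operatorname{Cov}U'\|\operatorname{tr}\big(B^T\operatorname{Cov}(U)B\big)\le\|\operatorname{Cov}U\|\,\|\operatorname{Cov}U'\|\,\|B\|_F^2 .$$

Finally, let $\mathcal B=\{x:|x|^2\le R^2n\}$ and $\pi=\mathbb P(X\notin\mathcal B)\le\eta_n/R^2$. On $\mathcal B\times\mathcal B$ we have $|k|\le R^2$. For $x\in\mathcal B$, (A1) gives
$$n\,\mathbb Ek(x,X)^2\le\kappa R^2,\qquad n\,\mathbb E|k(x,X)|^{2+\delta}\le MR^{2+\delta}n^{-\delta/2}.\tag{7}$$

### B.2 The Asymptotic Distribution of the LR Score

**Lemma B.1.** *Suppose that $m\to m_\infty$. Then $\ell_n=s(Y)-m/2+o_P(1)$ under both hypotheses. Moreover, $\ell_n$ converges in law to $\mathcal N(-m_\infty/2,m_\infty)$ under $H_0$ and to $\mathcal N(m_\infty/2,m_\infty)$ under $H_1$.*

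*Proof.* **Step 1: The effect of a shift.** Lemma B.2 gives $\|A\|\to0$, so $\|z^TAY\|_2\to0$. Uniformly in $t\in[0,1]$,
$$s(Y+tz)-s(Y)-tm=2t\,z^TAY+t^2z^TAz\longrightarrow0\quad\text{in }L^2.\tag{8}$$

**Step 2: Normality.** Let $\psi(\omega)=\mathbb Ee^{i\omega s(Y)}$. Lemma B.4 and Gaussian integration by parts give
$$\psi'(\omega)=i\,\mathbb E[\langle z,G\rangle e^{i\omega s(Y)}]+o(1)=-\omega\,\mathbb E[(m+2z^TAY)e^{i\omega s(Y)}]+o(1).$$
Thus $\psi'(\omega)=-m\omega\psi(\omega)+o(1)$ locally uniformly, and $\psi(\omega)\to e^{-m_\infty\omega^2/2}$. So $s(Y)$ converges in law to $\mathcal N(0,m_\infty)$. By (8), $s(Y+z)$ converges in law to $\mathcal N(m_\infty,m_\infty)$.

**Step 3: Integrating the score.** Let $p_t$ be the density of $Y+tz$. For bounded $g$ we have $-\int g\,\partial_zp_0=\mathbb E[\langle z,G\rangle g(Y)]$. Lemma B.4 therefore says that $\int|\partial_zp_0+sp_0|\to0$.

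Put $r_t=\partial_tp_t-(s-tm)p_t$. A change of variables and (8) give $\sup_{t\in[0,1]}\int|r_t|\to0$. Solving this linear differential equation at each point yields
$$p_1-e^{s-m/2}p_0=\int_0^1e^{(1-t)s-(1-t^2)m/2}\,r_t\,dt.$$
By Lemma B.3, the density $p^{\rm in}$ of $Y$ under $H_1$ satisfies $\int|p^{\rm in}-p_1|\to0$. Hence, for each fixed $T$,
$$\int_{\{s\le T\}}|p^{\rm in}-e^{s-m/2}p_0|\to0.\tag{9}$$
By Step 2, $s$ is tight under both hypotheses. So (9) gives the expansion of $\ell_n$ under $H_0$. It also shows that events of vanishing $H_0$-probability have vanishing $H_1$-probability, so the expansion holds under $H_1$. Step 2 gives the limit laws. ∎

### B.3 The Three Technical Lemmas

For $f\in\mathcal H$, let $f^\circ=\Pi f=(f-\mathbb E[f\mid X\in\mathcal B])\mathbf 1_{\mathcal B}$. The map $\Pi$ is an orthogonal projection. Apply it coordinatewise to define $X^\circ$, and set
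$$C^\circ=\mathbb EX^\circ X^T=\operatorname{Cov}X^\circ=L\Pi L^*,\qquad A^\circ=-\tfrac12V^{-1}(Qa^\circ)V^{-1}.$$

**Lemma B.2 (Truncation).** *The quantities $\|a-a^\circ\|_2$, $\|A-A^\circ\|_F$ and $\|C-C^\circ\|=\|\operatorname{Cov}(X-X^\circ)\|$ tend to zero. Moreover, $\|A^\circ\|\le n^{-\delta/4+o(1)}$.*

*Proof.* For $f\in\mathcal H$,
$$\|f-f^\circ\|_2^2=\mathbb E[f^2\mathbf 1_{\mathcal B^c}]+\frac{(\mathbb E[f\mathbf 1_{\mathcal B^c}])^2}{1-\pi}\le\frac{\mathbb E[f^2\mathbf 1_{\mathcal B^c}]}{1-\pi}.$$
For $f=L^*v$ with $|v|=1$, the last numerator is at most $\eta_n$. For $f=Q^*B$ with $\|B\|_F=1$, Equation (5) bounds it by $2\eta_n+2\pi(\kappa R^2+\eta_n)=O(\eta_n)$. Thus $\|L(I-\Pi)\|$ and $\|Q(I-\Pi)\|$ tend to zero. The three limits follow from $a=L^*u+Q^*A$ and the definitions.

For $|v|=1$, Cauchy–Schwarz gives
$$|v^T(Qa^\circ)v|^2\le\frac{\|a\|_2^2}{n}\,\mathbb E[\langle v,X\rangle^4\mathbf 1_{\mathcal B}]\le\|a\|_2^2\,MR^{2-\delta}n^{-\delta/2}.$$
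Since $\|V^{-1}\|\le1$, this bounds $\|A^\circ\|$. ∎

For $j\in\{1,2\}$, write $D_j=(X_1+\dots+X_j)/\sqrt n$ and $Y^{(j)}=Y-D_j$.

**Lemma B.3 (Removing random records).** *For $j\in\{1,2\}$, $\mathrm{TV}(G+D_j,G)\to0$. If $W(G)=\langle h,G\rangle+q(B)$ with $|h|+\|B\|_F=O(1)$, then*
$$\sup_{|g|\le1}\big|\mathbb E[W(G)g(Y)]-\mathbb E[W(G)g(Y^{(j)})]\big|\to0.$$

*Proof.* Condition on $X_1\in\mathcal B$, which costs at most $\pi$ in total variation. By (T1) and (7), the $\chi^2$-divergence of $G+D_1$ from $G$ is then
$$\mathbb E\big[e^{k(X,X')}-1\mid X,X'\in\mathcal B\big]\le\frac{e^{R^2}\sqrt{\kappa R^2/n}}{1-\pi}\to0.$$
The triangle inequality gives the case $j=2$.

For the second claim, take $B$ symmetric. By (5) and (T3),
$$W(G+D_j)-W(G)=\langle h,D_j\rangle+2D_j^TBG+D_j^TBD_j$$
has $L^2$ norm $O(R/\sqrt n)$. So we may replace $W(G)g(Y)$ by $W(G+D_j)g(Y)$. After averaging over the remaining records, the two expectations integrate the same function against the laws of $G+D_j$ and $G$. That function is bounded by $|W|$, which has bounded second moment under both laws. By Cauchy–Schwarz, the difference is $O\big(\mathrm{TV}(G+D_j,G)^{1/2}\big)$. ∎

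**Lemma B.4 (The score is quadratic).** *We have $\sup_{|g|\le1}\big|\mathbb E[(s(Y)-\langle z,G\rangle)g(Y)]\big|\to0$.*

*Proof.* Write $W\approx W'$ if $\mathbb E[(W-W')g(Y)]\to0$ uniformly over $|g|\le1$.

**Step 1: Decomposition.** By the first identity in (6),
$$s(Y)=\langle u,G\rangle+q(A)+\frac1{\sqrt n}\sum_ia(X_i)+\frac2{\sqrt n}\sum_iX_i^TAG+\frac1n\sum_{i\ne j}X_i^TAX_j .$$
Replace $a,A,X_i$ by $a^\circ,A^\circ,X_i^\circ$, where $a^\circ$ is still evaluated at $X_i$. Within each sum, terms with different index sets are orthogonal. So Lemma B.2 and (T3) show that the change is $o(1)$ in $L^2$. Hence
$$s(Y)\approx\langle u,G\rangle+q(A^\circ)+T_1+2T_2+T_3,$$
where
$$T_1=\frac1{\sqrt n}\sum_ia^\circ(X_i),\qquad T_2=\frac1{\sqrt n}\sum_iX_i^{\circ T}A^\circ G,\qquad T_3=\frac1n\sum_{i\ne j}X_i^{\circ T}A^\circ X_j^\circ .$$

**Step 2: The additive term.** By exchangeability and (T1),
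$$\mathbb E[T_1g(Y)]=\mathbb E[F_0(G)g(Y^{(1)})],\qquad F_0(G)=\sqrt n\,\mathbb E_X[a^\circ(X)\varepsilon_X(G)].$$
The Hermite expansion gives $F_0=\langle La^\circ,G\rangle+\frac12q(Qa^\circ)+U_0$. With $k=k(X,X')$, the remainder satisfies
$$\mathbb EU_0^2=n\,\mathbb E\big[a^\circ(X)a^\circ(X')(e^k-1-k-k^2/2)\big].$$
On $\mathcal B\times\mathcal B$, the last factor is at most $n^{o(1)}|k|^{2+\delta}$ in absolute value. By (T2) and (7), $\mathbb EU_0^2\le n^{-\delta/2+o(1)}$. Lemma B.3 now gives
$$T_1\approx\langle La^\circ,G\rangle+\tfrac12q(Qa^\circ).$$

**Step 3: Splitting the noise.** Write $G=(G_1+G_2)/\sqrt2$, with $G_1,G_2$ independent standard Gaussian vectors. Then
$$\mathbb E[\sqrt2G_2\mid G]=G,\qquad\mathbb E[2G_1^TBG_2\mid G]=q(B).\tag{10}$$
Define the vector field
$$F(G_1)=\sqrt n\,\mathbb E_X[X^\circ\varepsilon_{\sqrt2X}(G_1)]=\sqrt2C^\circ G_1+U(G_1),$$
where $U$ collects the Hermite degrees two and higher. Its covariance is
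$$\Omega=n\,\mathbb E\big[X^\circ (X'^\circ)^T(e^{2k}-1-2k)\big],$$
and $\operatorname{Cov}F=2(C^\circ)^2+\Omega$.

In $T_2$, replace $G$ by $\sqrt2G_2$ using (10), and absorb $X_1$ into $G_1$. In $T_3$, absorb $X_1$ into $G_1$ and $X_2$ into $G_2$. By exchangeability and (T1),
$$\begin{aligned}\mathbb E[T_2g(Y)]&=\mathbb E\big[\sqrt2\,F(G_1)^TA^\circ G_2\;g(Y^{(1)})\big],\\ \mathbb E[T_3g(Y)]&=(1-\tfrac1n)\,\mathbb E\big[F(G_1)^TA^\circ F(G_2)\;g(Y^{(2)})\big].\end{aligned}\tag{11}$$

**Step 4: Higher degrees vanish.** The matrix $\Omega$ need not be small. We show that it is large in too few directions to affect $A^\circ$.

Let $N$ be the integral operator with kernel $n(e^{2k}-1-2k)\mathbf 1_{\mathcal B\times\mathcal B}$. This kernel is bounded in absolute value by $2e^{2R^2}nk^2$. We have $\Omega=\tilde LN\tilde L^*$, where $\tilde Lf=\mathbb E[fX^\circ]$ and $\|\tilde L\|^2\le\kappa$. By (T2) and (7), $\|N\|\le n^{o(1)}$, so $\|\operatorname{Cov}F\|\le n^{o(1)}$.

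Split $N=N_1+N_2$, where $N_1$ keeps the part of the kernel with $|k|\le n^{-1/2+\delta/16}$. The pointwise bound controls $N_1$. The Schur test and the second estimate in (7) control $N_2$:
$$\|N_1\|_F\le n^{\delta/8+o(1)},\qquad\|N_2\|\le n^{-\delta^2/16+o(1)}.$$
By Lemma B.2,
$$\operatorname{tr}(A^\circ\Omega A^\circ)\le\kappa\|N_1\|_F\|A^\circ\|\|A^\circ\|_F+\kappa\|N_2\|\|A^\circ\|_F^2\le n^{-\delta/8+o(1)}+n^{-\delta^2/16+o(1)}.$$
By (T3), replacing each $F(G_i)$ in (11) by $\sqrt2C^\circ G_i$ therefore costs $o(1)$. Equation (10) and Lemma B.3 yield
$$T_2\approx q(C^\circ A^\circ),\qquad T_3\approx q(C^\circ A^\circ C^\circ).$$

**Step 5: Cancellation.** Since $q(B)=q(B^T)$, the terms add up to
$$s(Y)\approx\langle u+La^\circ,G\rangle+q\Big(\tfrac12Qa^\circ+(I+C^\circ)A^\circ(I+C^\circ)\Big).$$
By (6) and Lemma B.2, $u+La^\circ=z+o(1)$. Also, $\frac12Qa^\circ=-VA^\circ V$ and $\|V-(I+C^\circ)\|\to0$. So the matrix inside $q$ tends to zero in Hilbert–Schmidt norm. ∎

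### B.4 Proof of Theorem 3.1

Take any sequence of targets. By passing to subsequences, it suffices to treat three cases.

- If $|z|=O(1)$ and $m\to m_\infty>0$, then (3) follows from the continuous limit laws in Lemma B.1 and the Neyman–Pearson lemma.
- If $|z|=O(1)$ and $m\to0$, then $\ell_n\to0$ in probability. Hence $\xi_n=\mathbb E_{H_0}(1-e^{\ell_n})_+\to0$, and the power tends to $\alpha$.
- If $|z|\to\infty$, then $m\ge|z|^2/(1+\kappa)\to\infty$. The statistic $\langle z/|z|,Y\rangle$ has means $0$ and $|z|$ under the two hypotheses, and variance at most $1+\kappa$. By Chebyshev's inequality, the leakage and the power tend to one.

The expansion of $\ell_n$ follows from Lemma B.1 along subsequences. ∎

### B.5 Proof of Proposition 3.2

(a) Equation (5) and the bounded fourth moments give $\|Q\|^2=O(d/n)$, so $\|K\|=O(1)$. The least-norm formula gives
$$m=\min\big\{|h|^2+\|f\|_2^2+\langle f,Kf\rangle:\ h+Lf=z\big\}.$$
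Without the last term, the minimum is $m^{\rm Mah}$, attained at $h_0=V^{-1}z$ and $f_0=L^*h_0$. Since $\langle f_0,Kf_0\rangle=\Delta$, the upper bound follows.

By orthogonality, every feasible pair satisfies $|h|^2+\|f\|_2^2\ge m^{\rm Mah}+\|f-f_0\|_2^2$. Therefore
$$m-m^{\rm Mah}\ge\min_f\big\{\|f-f_0\|_2^2+\langle f,Kf\rangle\big\}=\langle f_0,K(I+K)^{-1}f_0\rangle\ge\frac{\Delta}{1+\|K\|}.$$

(b) The operator $K$ is the compression to $\mathcal H$ of the kernel $(x^TV^{-1}y)^2/(2n)$. Hence
$$\|K\|_F^2\le\frac{\mathbb E(X^TV^{-1}X')^4}{4n^2}=O\Big(\frac{\mathbb E|X|^4}{n^2}\Big)=O(1).$$
So $C-\Gamma=LK(I+K)^{-1}L^*$ has bounded Hilbert–Schmidt norm. The same holds for $J=(I+\Gamma)^{-1}-V^{-1}=(I+\Gamma)^{-1}(C-\Gamma)V^{-1}$. For a random target,
$$\mathbb E[m-m^{\rm Mah}]=\frac{\operatorname{tr}(JC)}{n}\le\frac{\kappa\sqrt d\,\|J\|_F}{n}=O(n^{-1/2}).\qquad∎$$

### B.6 Proof of Theorem 4.1

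We use a consequence of Baraniuk et al. (2008, Theorem 5.2). Let $x_1,\dots,x_N$ be independent and uniform on $\{\pm1\}^d$. There is an absolute constant $c_1$ such that, if $d\ge c_1n\log N$, then with probability tending to one,
$$\Big|\sum_j\nu_jx_j\Big|^2\ge\frac d2|\nu|^2\quad\text{for every }\nu\in\mathbb R^N\text{ with at most }2n\text{ nonzero entries}.\tag{12}$$

**Step 1: Matching moments.** Let $\phi(x)\in\{\pm1\}^P$ list the multilinear monomials of degree at most $k$, and let $e_0$ be the basis vector of the constant monomial. Take $N=P^4$. Then $\log N=O(k\log d)$, so (12) applies when $c_0$ is large.

The matrix $S=N^{-1}\sum_j\phi(x_j)\phi(x_j)^T$ satisfies $\mathbb E\|S-I\|_F^2\le P^{-2}$. We can therefore fix points satisfying both (12) and $\|S-I\|\le P^{-3/4}$. Give $x_j$ the weight
$$\omega_j=\frac{\langle S^{-1}e_0,\phi(x_j)\rangle}{N}\ge\frac{1-2P^{-1/4}}N>0.$$
Then $\sum_j\omega_j\phi(x_j)=e_0$. So the weights define a probability distribution with the required moments.

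**Step 2: Counting the records.** First let $z=0$. Then $Y=(\gamma\sqrt n)^{-1}\sum_jn_jx_j+G$, where the counts $n_j$ sum to $n$ under $H_0$ and to $n-1$ under $H_1$. Decode by least squares over all count vectors with one of these two totals.

By (12), a competitor that differs from the truth by $\nu\in\mathbb Z^N$ wins with probability at most $e^{-b|\nu|^2}$, where $b=d/(16\gamma^2n)$. For large $c_0$ we have $b\ge2\log N$. The error probability is then at most
$$\sum_{\nu\in\mathbb Z^N\setminus\{0\}}e^{-b|\nu|^2}\le(1+3N^{-2})^N-1\to0.$$
So the decoded total identifies the hypothesis.

If $|z|=O(1)$, the density of $G+z$ relative to $G$ has second moment $e^{|z|^2}=O(1)$. By Cauchy–Schwarz, the same decoder still succeeds. If $|z|\to\infty$, the linear test of B.4 succeeds. Passing to subsequences gives uniformity in the target.

**Step 3: The uniform distribution.** Here $\xi_n(0)\le\mathrm{TV}(G+X/\sqrt n,G)$. By (T1), the corresponding $\chi^2$-divergence is $\cosh(1/(\gamma^2n))^d-1$, which tends to zero when $d=o(n^2)$. ∎

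### B.7 Proof of Theorem 5.1

By Hölder's inequality, we are in the proportional case with $\delta=1/2$. We may enlarge $\mathcal H$ to all centred square-integrable functions of $(r,w)$, since $L$ and $Q$ vanish on the added orthogonal complement. Note that $\Sigma=\Sigma_\parallel\oplus\sigma^2I$, and that $\mu$ and $c$ lie in the parallel block. Put $h=r^2-\sigma^2$ and $\beta=\tau/(2(\gamma^2+\sigma^2)^2)$.

**Parallel directions.** Let $f$ be a centred function of $(r,w_\parallel)$ with $\|f\|_2=O(1)$. Then
$$\gamma^2\sqrt n\,Qf=B_f\oplus\mathbb E[fh]\,I,\qquad\|B_f\|_F=O(1).\tag{13}$$
Since $|w_\perp|^2/n\to\tau$ in $L^2$ and $w_\perp$ is independent of $r$,
$$Kf=\frac{\mathbb E[fh]\,\big(r^2|w_\perp|^2-\mathbb E[r^2|w_\perp|^2]\big)}{2n(\gamma^2+\sigma^2)^2}+O_{L^2}(1/n)=\beta\,\mathbb E[fh]\,h+o_{L^2}(1).$$
This also applies to $f=h$. Since $\|(I+K)^{-1}\|\le1$, we obtain
$$(I+K)^{-1}f=f-\frac{\mathbb E[fh]}{\beta^{-1}+\mathbb Eh^2}\,h+o_{L^2}(1).\tag{14}$$
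Take $f=\langle v,Z-\mu\rangle$ for a parallel unit vector $v$, multiply by $Z$, and take expectations. This gives (4) applied to $v$.

**Perpendicular directions.** For a perpendicular unit vector $v$, let $f=r\langle v,w\rangle$. Odd moments of $w_\perp$ vanish, so $\gamma^2\sqrt n\,Qf=cv^T+vc^T$. Thus $\|Qf\|_F$ and $\|Kf\|_2$ are $O(n^{-1/2})$, uniformly in $v$. Hence $\gamma^2\Gamma v=\Sigma v+o(1)$, which completes (4).

**The attack.** By (13), (14) and the last paragraph,
$$A=-\frac{\gamma^2\,\mathbb E[ah]}{2\sqrt n\,(\gamma^2+\sigma^2)^2}\,I+o(1)\quad\text{in }\|\cdot\|_F.$$
Since $\|Q\|=O(1)$, the decomposition in Lemma B.4 shows that this error changes $s(Y)$ by $o_{L^2}(1)$.

In the least-squares example with $v=e_1$, we have $u=u_1e_1+o(1)$ with $u_1>0$, and $\mathbb E[ah]=2u_1/(\gamma(1+\lambda))+o(1)$. Substituting gives the attack displayed in Section 5. ∎
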